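# THE PONTRYAGIN MAXIMUM PRINCIPLE AS A NECESSARY AND SUFFICIENT CONDITION FROM CLASSICAL SUPERSOLUTIONS OF THE BELLMAN EQUATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider optimal control problems with a compact control set, a free endpoint, and bounded data which are continuously differentiable in the state. We prove that for almost every initial state the costate and the Hamiltonian of the Pontryagin Maximum Principle are given by the derivatives of a global $C^1$ supersolution of the Bellman equation. In this form the principle is necessary and sufficient for global optimality. If the data are $C^{1,1}$ in the state and Lipschitz in time, the supersolution can be taken $C^{1,1}$, but in general not $C^2$. The exceptional initial states are identified exactly. A version with an arbitrarily small penalty holds at every initial state. No convexity, Legendre, or controllability condition is assumed.

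The shortest route to the Pontryagin Maximum Principle (PMP) is to differentiate the Hamilton-Jacobi-Bellman equation along an optimal trajectory. This is illegitimate, because the value function $V$ has corners. Barron and Jensen [4] repaired the argument by touching $V$ from *below* with the payoff $w$ of the optimal control, regarded as a function of the initial point. Their Theorem 4 states that the maximum condition holds with the costate $w_x$. The relation between the costate and generalized gradients of $V$ was developed further in [7, 8, 11, 17].

A function lying below $V$ cannot certify optimality. For that one needs a supersolution touching $V$ from *above*, as in Krotov's method [14]. Lipschitz supersolutions of this kind exist under weak hypotheses (Clarke and Vinter [10]), and smooth ones approach the optimal value, although they need not attain it (Vinter [16]). In the stationary problem for a Tonelli Hamiltonian, the corresponding functions can be taken $C^1$ (Fathi and Siconolfi [12]) and even $C^{1,1}$ (Bernard [5]; see [6] for discrete time). Those two results rest on strict convexity and superlinearity in the costate. The Hamiltonian of a problem with a compact control set is never superlinear and is often not differentiable. For such systems, Lipschitz solutions of a Hamilton-Jacobi inequality cannot always be replaced by $C^1$ solutions [15].

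We show that on a finite horizon, under conditions (A) and (B) of §1, the only obstruction lies at the initial point. Under (A), a $C^1$ supersolution touching $V$ at $(s,y)$ exists if and only if $V(s,\cdot)$ is differentiable at $y$. Under (B), a $C^{1,1}$ supersolution exists if and only if a paraboloid touches $V(s,\cdot)$ from above at $y$. Both criteria hold for almost every $y$. In the second case a single supersolution, whose gradient has Lipschitz constant $O(K)$, serves for all initial states in a given ball outside a set of measure $O(1/K)$. Its derivatives turn the PMP into a characterization of all optimal controls (Theorem 5 and Corollary 6). Theorem 7 is a necessary and sufficient condition valid at every initial state, and for compact control sets it contains Theorem 4 of [4]. Corollary 8 treats fixed endpoints.

The proof inserts a regular supersolution between a backward and a forward value function. Comparing these two functions to obtain regularity is an idea found in [3, 5, 12]. That $V$ stays differentiable along optimal trajectories once it is differentiable at the start is known [7, 8]. Inserting a $C^{1,1}$ function between a semiconvex and a semiconcave one, with no differential inequality to preserve, is Ilmanen's lemma [13], which is applied to weak KAM theory in [6]. Our contribution is to preserve the Bellman inequality for an arbitrary control system. We mollify at a scale set by the gap between the two value functions, and show that both resulting errors are absorbed by the slack in the inequality.

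**1. Preliminaries.** Fix $s<T$ and put $Q=[s,T]\times R^n$. A control is a measurable function with values in a compact set $U\subset R^m$. The trajectory from $(\tau,\xi)\in Q$ and the payoff to be maximized are

$$dx/dt=f(t,x(t),u(t)),\qquad x(\tau)=\xi, \tag{1.1}$$

$$P_{\tau,\xi}(u)=g(x(T))+\int_\tau^T h(t,x(t),u(t))\,dt. \tag{1.2}$$

The following condition is in force throughout.

(A) The functions $f,h,f_x,h_x$ are bounded and continuous, and $f_x,h_x$ are uniformly continuous in $x$, uniformly in $(t,u)$. The function $g$ is bounded and has a bounded, uniformly continuous gradient.

When $U$ is compact, the hypothesis of [4] reduces to (A) after the data are cut off outside a large ball. This does not affect the trajectories from a given bounded set. For the $C^{1,1}$ statements we use

(B) Condition (A) holds, $f_x,h_x,g_x$ are Lipschitz in $x$, and $f,h$ are Lipschitz in $t$, uniformly in the other variables.

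Set $V(\tau,\xi)=\sup_uP_{\tau,\xi}(u)$ and

$$\mathcal H(t,x,p,u)=p\cdot f(t,x,u)+h(t,x,u),\qquad H(t,x,p)=\max_{u\in U}\mathcal H(t,x,p,u).$$

Given a control $u^*$ with trajectory $x^*$ from $(s,y)$, let $w(\tau,\xi)=P_{\tau,\xi}(u^*)$. By differentiable dependence on initial data, $w(t,\cdot)$ is $C^1$, and $p(t)=w_x(t,x^*(t))$ solves

$$dp/dt=-\mathcal H_x(t,x^*(t),p(t),u^*(t)),\qquad p(T)=g_x(x^*(T)). \tag{1.3}$$

Theorem 4 of [4] asserts that an optimal $u^*$ satisfies

$$\mathcal H(t,x^*(t),p(t),u^*(t))=H(t,x^*(t),p(t))\quad\text{for a.e. }t. \tag{1.4}$$

DEFINITION. A *verification function* is a function $\phi\in C^1(Q)$ such that

$$\phi_t+H(t,x,\phi_x)\le 0\ \text{ in }Q,\qquad \phi(T,\cdot)\ge g.$$

It is *exact at* $y$ if $\phi(s,y)=V(s,y)$.

Along any trajectory we have

$$\phi(\tau,\xi)-P_{\tau,\xi}(u)=\big[\phi(T,x(T))-g(x(T))\big]-\int_\tau^T\big[\phi_t+\mathcal H(t,x,\phi_x,u)\big]dt. \tag{1.5}$$

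Hence every verification function satisfies $\phi\ge V$.

By a *modulus* we mean a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. We write $\Lambda(r)=r\omega(r)$. Note that $\omega(r)\le\omega(ar)\le a\omega(r)$ for $a\ge1$, and that every bounded function tending to $0$ at $0$ is majorized by a modulus. We call $\omega$ *admissible* if it is a modulus of continuity in $x$ for $f_x,h_x,g_x$. Admissible moduli exist under (A). Under (B), $\omega(r)=Kr$ is admissible for all large $K$.

A function $v$ on $R^n$ is *$\omega$-semiconvex* if at each $x$ there is a vector $q$, called a *support*, with

$$v(x+\xi)\ge v(x)+q\cdot\xi-\Lambda(|\xi|)\quad\text{for all }\xi.$$

It is *$\omega$-semiconcave* if the same holds with the inequality and the sign of $\Lambda$ reversed. A support equals the gradient wherever the gradient exists, and its length is at most the Lipschitz constant of $v$. A finite-valued supremum of uniformly Lipschitz $\omega$-semiconvex functions is $\omega$-semiconvex, as one sees by taking a limit of supports along a maximizing sequence.

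**2. Insertion of a classical supersolution.** In this section the running payoff is $h-\kappa$, where $\kappa(t,u)$ is bounded, measurable in $t$, and continuous in $u$. Only Theorem 7 needs $\kappa\ne0$. Put

$$L_uv=v_t+f(t,x,u)\cdot v_x+h(t,x,u)-\kappa(t,u).$$

Let $\omega$ be admissible. Let $\psi_0,\psi_1$ be bounded Lipschitz functions, with $\psi_0$ $\omega$-semiconcave and $\psi_1$ $\omega$-semiconvex. Suppose that every trajectory on $[s,T]$, whatever its initial state, satisfies

$$\psi_0(x(s))\ge\int_s^T(h-\kappa)\,dt+\psi_1(x(T)). \tag{2.1}$$

Constants $C$ depend only on $n$, $T-s$, the bounds on $f,h,f_x,h_x,\kappa$, and the bounds and Lipschitz constants of $\psi_0,\psi_1$. Under (B) they may also depend on the Lipschitz constants of $f,h$ in $t$. They do not depend on $\omega$.

Taking the extrema over all trajectories which pass through $x$ at time $t$, define

$$v^0(t,x)=\sup\Big\{\psi_1(x(T))+\int_t^T(h-\kappa)\,dr\Big\},\qquad v^1(t,x)=\inf\Big\{\psi_0(x(s))-\int_s^t(h-\kappa)\,dr\Big\}.$$

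PROPOSITION 1. (i) *The functions $v^0,v^1$ are bounded by $C$ and $C$-Lipschitz on $Q$, and $v^0\le v^1$.*

(ii) *For each $t$, $v^0(t,\cdot)$ is $C\omega$-semiconvex and $v^1(t,\cdot)$ is $C\omega$-semiconcave.*

(iii) *For each $u\in U$, $L_uv^i\le0$ a.e. If $\kappa=0$, then $v^i_t+H(t,x,v^i_x)=0$ a.e.*

PROOF. These facts are standard; compare [2, 9]. The bounds in (i) follow from Gronwall's inequality. Joining a trajectory which ends at $(t,x)$ to one which starts there, and using (2.1), gives $v^0\le v^1$.

For a fixed control, the endpoint and the integral in the definition of $v^0$ are functions of $x$ whose derivatives are bounded by $C$ and have modulus $C\omega$. The expression in braces is therefore $C\omega$-semiconvex, and so is its supremum.

By dynamic programming, $v^0(t,x(t))+\int_s^t(h-\kappa)\,dr$ is nonincreasing along trajectories. Use a constant control $u$ at a point of differentiability of $v^0$ whose time coordinate is a Lebesgue point of $\kappa(\cdot,u)$. This gives $L_uv^0\le0$. When $\kappa=0$, the value function $v^0$ satisfies the Bellman equation at its interior points of differentiability.

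Finally, $-v^1$ is the value function of the time-reversed problem, which gives the assertions about $v^1$. □

Let $e=v^1-v^0\ge0$ be the gap, and let $q=q(t,x)$ be any support of $v^0(t,\cdot)$ at $x$. Where the gap is small, both functions are nearly affine.

LEMMA 2. *Suppose that $e(t,x)\le2\Lambda(R)$, and put $\ell(x')=v^0(t,x)+q\cdot(x'-x)$. Then $|v^i(t,\cdot)-\ell|\le C\Lambda(R)$ on $B(x,3R)$ for $i=0,1$. Every support of $v^0(t,\cdot)$ or $v^1(t,\cdot)$ at a point of $B(x,2R)$ lies within $C\omega(R)$ of $q$.*

PROOF. We suppress $t$. If $q'$ is a support of $v^1$ at $x$, then

$$q\cdot\xi-C\Lambda(|\xi|)\le v^i(x+\xi)-v^0(x)\le e(x)+q'\cdot\xi+C\Lambda(|\xi|).$$

Choosing $\xi$ of length $R$ in the direction of $q-q'$ gives $|q-q'|\le C\omega(R)$. The first assertion follows.

If $q''$ is a support of $v^0$ at $x'\in B(x,2R)$ and $|\xi|=R$, then

$$(q''-q)\cdot\xi\le(v^0-\ell)(x'+\xi)-(v^0-\ell)(x')+C\Lambda(R)\le C\Lambda(R).$$

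The argument for $v^1$ is symmetric. □

For each integer $j$ define $R_j$ by $\Lambda(R_j)=2^j$, so that $R_j/2\le R_{j-1}\le R_j$. The relatively open sets

$$O_j=\{(t,x)\in Q:\ \tfrac23\,2^j<e(t,x)<\tfrac32\,2^j\}$$

cover $\{e>0\}$, and only consecutive ones meet. If $O_j\neq\emptyset$, then $R_j\le C$.

Let $\eta$ be a smooth, radial, radially nonincreasing probability density supported in the unit ball. Let $c\in(0,1)$ be a constant to be chosen. A subscript $k$ will denote mollification by $\eta$, *in $x$ only*, at the scale $\rho_k=cR_k$. We write $\nabla$ for the gradient in $x$. Comparison of the kernels shows that

$$a_{j-1}\le2^na_j\quad\text{for every function }a\ge0. \tag{2.2}$$

LEMMA 3. *Let $k\in\{j-1,j\}$ and $R=R_j$. On $O_j$ we have, with $C$ independent of $c$,*

$$|v^i_k-v^i|\le Cc2^j,\qquad|\nabla v^i_k-q|\le C\omega(R),\qquad|\nabla^2v^i_k|\le\frac{C\omega(R)}{cR}. \tag{2.3}$$

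*For each $u\in U$ we also have, a.e. on $O_j$,*

$$|L_u(v^i_k)-(L_uv^i)_k|\le Cc2^j. \tag{2.4}$$

PROOF. By Lemma 2, $|\nabla(v^i-\ell)|\le C\omega(R)$ a.e. on $B(x,R)$. Since $\ell_k=\ell$ and $\rho_k\omega(R)\le c2^j$, this gives (2.3).

Suppressing $t$ and $u$, the difference in (2.4) is the average over $x'$, against the kernel centered at $x$, of

$$(f(x)-f(x'))\cdot(\nabla v^i(x')-q)+\big[(q\cdot f+h)(x)-(q\cdot f+h)(x')\big].$$

The first term is at most $C\rho_k\omega(R)$ in absolute value. The linear Taylor term of the bracket has average zero, because the kernel is even. The remainder is at most $C\Lambda(\rho_k)\le C\rho_k\omega(R)$. □

THEOREM 4. *Under the assumptions of this section there is a Lipschitz function $\phi$ on $Q$, with $v^0\le\phi\le v^1$, which has the following properties.*

(a) *The gradient $\phi_x$ exists and is continuous on $Q$, and $\phi_x(t,\cdot)$ has modulus $C\omega$. With $c_0=1/(18(T-s))$,*

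$$L_u\phi\le-c_0(v^1-v^0)\quad\text{for a.e. }(t,x)\text{ and all }u\in U. \tag{2.5}$$

(b) *If $\kappa=0$, then $\phi\in C^1(Q)$ and (2.5) holds everywhere.*

(c) *If $\kappa=0$, condition (B) holds, and $\omega(r)=Kr$, then $(\phi_t,\phi_x)$ is $CK$-Lipschitz on $Q$.*

PROOF. *Step 1. Construction.* Let $\lambda(t)$ be affine with $\lambda(s)=2/3$ and $\lambda(T)=1/3$, and set

$$\Phi=(1-\lambda)v^0+\lambda v^1.$$

Take $c$ so small that, by (2.3), on $O_j$ and for $k\in\{j-1,j\}$,

$$|e_k-e|\le2^j/10,\qquad|\Phi_k-\Phi|\le e/3. \tag{2.6}$$

Fix a smooth $\chi:R\to[0,1]$ which is $0$ on $(-\infty,0.9]$ and $1$ on $[1.1,\infty)$. Put $\chi_j=\chi(2^{-j}e_{j-1})$ and

$$\phi=\chi_j\Phi_j+(1-\chi_j)\Phi_{j-1}\ \text{ on }O_j,\qquad\phi=v^0\ \text{ on }\Gamma=\{e=0\}. \tag{2.7}$$

On $O_j\cap O_{j+1}$ we have $\frac43 2^j<e<\frac32 2^j$. There (2.6) gives $\chi_j=1$ and $\chi_{j+1}=0$, so both definitions equal $\Phi_j$. Thus $\phi$ is well defined. By (2.6), $v^0\le\phi\le v^1$, and so $\phi$ is continuous on $Q$.

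Since $|\Phi_j-\Phi_{j-1}|\le Cc2^j$ on $O_j$, the function $\phi$ is locally $C$-Lipschitz off $\Gamma$. We shall twice use the following fact. A continuous function on $Q$ which is $N$-Lipschitz on $\Gamma$ and locally $N$-Lipschitz off $\Gamma$ is $N$-Lipschitz. To see this, split a segment at its first and last points in $\Gamma$. In particular $\phi$ is $C$-Lipschitz.

*Step 2. The differential inequality.* Fix $u$ and let $A=-L_uv^0-L_uv^1$. Both summands are nonnegative. Since $\lambda$ and $1-\lambda$ are at least $1/3$, (2.4) and (2.6) give, a.e. on $O_j$ and for $k\in\{j-1,j\}$,

$$L_u\Phi_k=(1-\lambda)L_uv^0_k+\lambda L_uv^1_k+\lambda'e_k\le-\tfrac13A_k-\tfrac12|\lambda'|2^j+Cc2^j.$$

The same quantity $A$ controls the rate of change of the gap:

$$|(\partial_t+f\cdot\nabla)e_{j-1}|=|L_uv^1_{j-1}-L_uv^0_{j-1}|\le A_{j-1}+Cc2^j.$$

Differentiating (2.7), we find

$$L_u\phi=\chi_jL_u\Phi_j+(1-\chi_j)L_u\Phi_{j-1}+2^{-j}\chi'(2^{-j}e_{j-1})\,(\Phi_j-\Phi_{j-1})\,(\partial_t+f\cdot\nabla)e_{j-1}.$$

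The last term is at most $Cc(A_{j-1}+2^j)$. Hence, by (2.2),

$$L_u\phi\le-\Big(\frac{2^{-n}}3-Cc\Big)A_{j-1}-\Big(\frac{|\lambda'|}2-Cc\Big)2^j.$$

We now fix $c$ so small that the first parenthesis is nonnegative and the second is at least $|\lambda'|/4$. From here on $c$ is absorbed into $C$. We obtain $L_u\phi\le-|\lambda'|e/6=-c_0e$ a.e. on $O_j$.

Almost everywhere on $\Gamma$ the Lipschitz functions $\phi$ and $v^0$ have the same derivatives, so $L_u\phi\le0$ there. Taking a countable dense set of values of $u$ proves (2.5).

*Step 3. Regularity in $x$.* Differentiating (2.7) and using (2.3) and $2^j=R_j\omega(R_j)$, we get

$$|\nabla\phi-q|\le C\omega(R_j),\qquad|\nabla^2\phi|\le C\omega(R_j)/R_j\quad\text{on }O_j. \tag{2.8}$$

At a point of $\Gamma$, Lemma 2 applies for every $R>0$, so the supports of $v^0$ and $v^1$ coincide. As $\phi$ lies between these functions, $\nabla\phi$ exists there and equals $q$.

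Fix $t$ and points $x,x'$ at distance $r>0$. Suppose first that $e>\Lambda(r)$ on the whole segment joining them. Then $R_j\ge2r/3$ whenever $O_j$ meets the segment. Since $\omega(R)/R$ is nonincreasing, (2.8) gives $|\nabla\phi(t,x)-\nabla\phi(t,x')|\le C\omega(r)$.

Otherwise, apply Lemma 2 with $R=r$ at a point of the segment where $e\le\Lambda(r)$. It shows that $|q(t,x)-q(t,x')|\le C\omega(r)$ and that $e\le C\Lambda(r)$ at $x$ and $x'$. Each of these two points thus lies in $\Gamma$ or in some $O_j$ with $R_j\le Cr$. The same estimate now follows from the first part of (2.8).

Since $\phi$ is continuous and $\nabla\phi(t,\cdot)$ is equicontinuous, $\nabla\phi$ is continuous on $Q$. This proves (a).

*Step 4. Proof of* (b). Let $m^i(t,x)=H(t,x,\nabla v^i(t,x))$, which is defined for every $t$ and a.e. $x$. By Proposition 1, $\partial_tv^i_k=-m^i_k$.

If $t'\to t$ and $v^i(t,\cdot)$ is differentiable at $x$, every limit of supports at $(t',x)$ is a support at $(t,x)$, and so equals $\nabla v^i(t,x)$. By dominated convergence, $m^i_k$ is continuous. Hence $\phi$ is $C^1$ off $\Gamma$.

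The function $H$ is Lipschitz in $(x,p)$ for bounded $p$. For $(t,x)\in O_j$, Lemma 2 and the inequality $R_j\le\omega(R_j)$ therefore give

$$|m^i(t,\cdot)-H(t,x,q)|\le C\omega(R_j)\quad\text{a.e. on }B(x,R_j). \tag{2.9}$$

Consequently, on $O_j$ and for $k\in\{j-1,j\}$,

$$|\partial_tv^i_k+H(t,x,q)|\le C\omega(R_j),\qquad|\partial_te_k|\le C\omega(R_j). \tag{2.10}$$

Put $G=\phi_t+H(t,x,\nabla\phi)$ off $\Gamma$, and $G=0$ on $\Gamma$. From (2.7), (2.8), (2.10), and $e\le C\omega(R_j)$, we get $|G|\le C\omega(R_j)$ on $O_j$. Thus $G$ is continuous on $Q$. Since $v^0$ solves the Bellman equation a.e.,

$$\phi_t=G-H(t,x,\nabla\phi) \tag{2.11}$$

holds a.e. on $\Gamma$ as well as off it. The weak derivatives of $\phi$ are therefore continuous, and (b) follows.

*Step 5. Proof of* (c). Write $D=(\partial_t,\nabla)$ and $R=R_j$, so that $2^j=KR^2$. We claim that

$$|D^2v^i_k|\le CK\quad\text{a.e. on }O_j,\qquad k\in\{j-1,j\}. \tag{2.12}$$

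For $\nabla^2v^i_k$ this is (2.3). For $\nabla\partial_tv^i_k=-\nabla m^i_k$ it follows from (2.9) by differentiating the kernel.

It remains to bound $\partial_tm^i_k$. Let $(t,x)\in O_j$ and $B=B(x,R)$. The matrix-valued measures $\nabla^2v^0+CKI$ and $CKI-\nabla^2v^1$ are nonnegative, so their masses are controlled by their traces. Test the traces against a cutoff function which equals $1$ on $B$ and is supported in $B(x,2R)$. After two integrations by parts, the bound $|v^i-\ell|\le CKR^2$ shows that $\nabla v^i(t,\cdot)$ has total variation at most $CKR^n$ on $B$.

Composition with a Lipschitz function increases total variation by at most a constant factor [1, §3.10]. So $m^i(t,\cdot)$ also has total variation at most $CKR^n$ on $B$. Now $v^i(t',\cdot)-v^i(t,\cdot)=-\int_t^{t'}m^i(r,\cdot)\,dr$. If the segment from $(t,x)$ to $(t',x)$ lies in $O_j$, it follows that

$$\int_B|\nabla v^i(t',x')-\nabla v^i(t,x')|\,dx'\le CKR^n|t'-t|.$$

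Under (B), $H$ is Lipschitz in $(t,p)$ for bounded $p$, and the kernel is bounded by $CR^{-n}$. Hence $|m^i_k(t',x)-m^i_k(t,x)|\le CK|t'-t|$, which proves (2.12).

On $O_j$ we also have $|\Phi_j-\Phi_{j-1}|\le CKR^2$ and, by (2.3) and (2.10),

$$|D(\Phi_j-\Phi_{j-1})|+|De_{j-1}|+|De_j|\le CKR.$$

Differentiating (2.7) twice gives $|D^2\phi|\le CK$ a.e. on $O_j$. Thus $G$ is locally $CK$-Lipschitz off $\Gamma$, and by the fact noted in Step 1 it is $CK$-Lipschitz on $Q$.

By (2.11) and (a), $\phi_t$ is $CK$-Lipschitz in $x$. The distribution $\partial_t\nabla\phi$ is then bounded by $CK$, so $\nabla\phi$ is $CK$-Lipschitz in $t$. A second use of (2.11) shows that $\phi_t$ is $CK$-Lipschitz in $t$. □

**3. The Pontryagin principle by classical supersolutions.** For an admissible $\omega$, let $E_\omega$ be the set of $y$ for which there is a vector $q_y$ with

$$V(s,y+\xi)\le V(s,y)+q_y\cdot\xi+\Lambda(|\xi|)\quad\text{for all }\xi. \tag{3.1}$$

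We write $E_K$ when $\omega(r)=Kr$. Let $L$ be the Lipschitz constant of $V(s,\cdot)$, so that $|q_y|\le L$. For $y\in E_\omega$ put

$$b_y(x)=V(s,y)+q_y\cdot(x-y)+2\int_0^{|x-y|}\min\{\omega(r),2L\}\,dr.$$

By concavity the last term is at least $\min\{\Lambda(|x-y|),2L|x-y|\}$. Hence $b_y\ge V(s,\cdot)$. The function $b_y$ is $5L$-Lipschitz, and its gradient has modulus $6\omega$. Therefore

$$\psi_0=\min\Big\{\sup V(s,\cdot),\ \inf_{y\in E_\omega}b_y\Big\} \tag{3.2}$$

is bounded, $5L$-Lipschitz, and $6\omega$-semiconcave. It lies above $V(s,\cdot)$ and agrees with it on $E_\omega$.

Thus (2.1) holds with $\psi_1=g$ and $\kappa=0$, and then $v^0=V$. Theorem 4, applied with the modulus $6\omega$, gives a verification function $\phi$ which is exact at every point of $E_\omega$ and satisfies $\phi_t+H\le-c_0(\phi-V)$.

Let $y\in E_\omega$, and let $u^*$ be any control, with trajectory $x^*$ from $(s,y)$. If $u^*$ is optimal, the two nonnegative contributions to the right side of (1.5) vanish. In particular the integrand vanishes a.e.

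Conversely, suppose that the integrand vanishes a.e. The strict inequality for $\phi$ forces $\phi=V$ along $x^*$ for a.e. $t$, and so for every $t$. At $t=T$ this says that the terminal term in (1.5) vanishes too. Hence $u^*$ is optimal.

In this situation (1.5) gives $\phi=w$ along $x^*$. Since $\phi\ge V\ge w$, the three functions have the same gradient in $x$ there. This establishes our main result.

THEOREM 5. *Assume* (A), *and let $\omega$ be admissible. There is a verification function $\phi$, exact at every point of $E_\omega$, such that $\phi_x(t,\cdot)$ has modulus $C\omega$. If* (B) *holds and $\omega(r)=Kr$, then $(\phi_t,\phi_x)$ is $CK$-Lipschitz on $Q$. The constant $C$ does not depend on $\omega$ or $K$.*

*For every $y\in E_\omega$, a control $u^*$ with trajectory $x^*$ from $(s,y)$ is optimal if and only if, with $p(t)=\phi_x(t,x^*(t))$,*

$$\mathcal H(t,x^*(t),p(t),u^*(t))=\max_{u\in U}\mathcal H(t,x^*(t),p(t),u)=-\phi_t(t,x^*(t))\quad\text{for a.e. }t.$$

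*In that case $p(t)=V_x(t,x^*(t))=w_x(t,x^*(t))$ for every $t$, and $p$ solves the adjoint equation* (1.3). □

We next determine which initial states are covered.

COROLLARY 6. (i) *Under* (A), *a verification function exact at $y$ exists if and only if $V(s,\cdot)$ is differentiable at $y$. Every such $y$, and hence almost every $y$, lies in some $E_\omega$.*

(ii) *Under* (B), *a verification function exact at $y$ and having a Lipschitz gradient exists if and only if $y\in E_K$ for some $K$. For each ball $B$ and all large $K$,*

$$|B\setminus E_K|\le C_B/K.$$

*In particular such a function exists for almost every $y$.*

PROOF. An exact $\phi$ touches $V(s,\cdot)$ from above at $y$, and a support touches it from below. This proves necessity in (i) and (ii). If $V(s,\cdot)$ is differentiable at $y$, its Taylor remainder divided by $|\xi|$ is bounded and tends to zero. So (3.1) holds for some admissible $\omega$. Sufficiency follows from Theorem 5, and Rademacher's theorem completes (i).

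Under (B), the function $W=V(s,\cdot)+K_1|x|^2$ is convex for some $K_1$. Let $\mu$ be the measure $\Delta W$, and suppose that $\mu(B(y,r))\le Nr^n$ for $0<r\le2$. Subtract from $W$ a supporting affine function at $y$. By Green's formula, the resulting nonnegative convex function has mean at most $CNr^2$ over $B(y,r)$. Being subharmonic, it is at most $CNr^2$ on $B(y,r/2)$.

This gives (3.1) with $K=CN$ for $|\xi|\le1$. For $|\xi|\ge1$, (3.1) holds as soon as $K\ge2L$. By the Hardy-Littlewood maximal inequality, the points of $B$ which violate the assumption on $\mu$ form a set of measure at most $C_B/N$. □

REMARK. These statements are sharp. Take $n=1$, $s=0$, $T=1$, $U=[-1,1]$, $g=0$, and $h=u\sin x$.

If $f=0$, then $V(0,y)=|\sin y|$, and no verification function is exact at $0$. Taking $\xi=-2y$ in (3.1) shows that $E_K$ omits the interval $(0,1/(4K))$. So the order $1/K$ cannot be improved.

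If $f=1$, then $V(t,x)=\int_x^{x+1-t}|\sin r|\,dr$. Let $-1<y<0$. Then $V(0,\cdot)$ is analytic near $y$, the optimal trajectory is $x^*(t)=y+t$, and the optimal control switches once, at $t=-y$. *No verification function exact at $y$ has a continuous derivative $\phi_{xx}$.* Indeed, $(\phi-V)(t,x^*(t)+\xi)$ is nonnegative, nonincreasing in $t$, and zero for $\xi=0$. Hence $(\phi-V)_{xx}(t,x^*(t))$ would be nonincreasing for $t\ne-y$. But

$$V_{xx}(t,x^*(t))=\cos(y+1)-\operatorname{sgn}(x^*(t))\cos x^*(t)$$

drops by $2$ at $t=-y$, so $\phi_{xx}$ would drop by at least $2$. Thus $C^{1,1}$ cannot be replaced by $C^2$ in Corollary 6, even for analytic data.

At the exceptional initial states an arbitrarily small penalty removes the obstruction. For a control $u^*$ with trajectory $x^*$, define

$$d(t,u)=\sum_{F\in\{f,\,f_x,\,h_x\}}|F(t,x^*(t),u)-F(t,x^*(t),u^*(t))|.$$

THEOREM 7. *Assume* (A), *let $\omega$ be admissible, and let $y$ be arbitrary. A control $u^*$ is optimal from $(s,y)$ if and only if for each $\varepsilon>0$ there is a Lipschitz function $\phi$ on $Q$ such that $\phi_x$ is continuous, $\phi_x(t,\cdot)$ has modulus $C_\varepsilon\omega$, and*

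$$\phi_t+\mathcal H(t,x,\phi_x,u)\le\varepsilon\,d(t,u)\quad\text{for a.e. }(t,x)\text{ and all }u,$$

$$\phi(T,\cdot)\ge g,\qquad\phi(s,y)=P_{s,y}(u^*).$$

*Every such $\phi$ satisfies $\phi_x(t,x^*(t))=w_x(t,x^*(t))$ for all $t$, and the existence of these functions implies* (1.4).

PROOF. Suppose that $u^*$ is optimal. For a control $u$, put $\delta(u)=\int_s^Td(t,u(t))\,dt\le C$, and let $p_u$ be the gradient of $P_{s,\cdot}(u)$ at $y$. By Gronwall's inequality, the trajectory of $u$ from $(s,y)$ stays within $C\delta(u)$ of $x^*$. Applying the same inequality to (1.3) gives $|p_u-p_{u^*}|\le C\omega(\delta(u))$. Hence, for $|\xi|=r$,

$$P_{s,y+\xi}(u)-\varepsilon\delta(u)\le P_{s,y}(u^*)+p_{u^*}\cdot\xi+C\Lambda(r)+\big[Cr\omega(\delta(u))-\varepsilon\delta(u)\big].$$

If the bracket is positive, then $\delta(u)\le C_\varepsilon r$, because $\omega(\delta(u))$ is bounded. In that case the bracket is at most $C_\varepsilon\Lambda(r)$.

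So the value function of the problem with $\kappa=\varepsilon d$ equals $P_{s,y}(u^*)$ at $(s,y)$, and satisfies (3.1) there with the modulus $C_\varepsilon\omega$. Construct $\psi_0$ for this value function as in (3.2), and take $\psi_1=g$. Theorem 4(a) supplies $\phi$.

Conversely, let $\phi$ have the stated properties. Its mollification in $x$ at scale $\rho$ satisfies the differential inequality, up to an error $O(\rho)$, for a.e. $t$ and all $(x,u)$. Integrating and letting $\rho\to0$, we see that

$$\phi(t,x(t))+\int_s^t(h-\varepsilon d)\,dr\quad\text{is nonincreasing along every trajectory.} \tag{3.3}$$

Thus $P_{s,y}(u)\le P_{s,y}(u^*)+\varepsilon\delta(u)$ for all $u$. Letting $\varepsilon\to0$ shows that $u^*$ is optimal.

Since $d(t,u^*(t))=0$, (3.3) also gives $\phi\ge w$, with equality along $x^*$. Hence $\phi_x=w_x=p$ along $x^*$.

Finally, fix $u\in U$. Let $t$ be a Lebesgue point of $d(\cdot,u)$ and of $f$ and $h$ evaluated along $(x^*,u^*)$. Let $x^u$ be the trajectory from $(t,x^*(t))$ with the constant control $u$. By (3.3),

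$$\phi(t+r,x^u(t+r))-\phi(t+r,x^*(t+r))\le\int_t^{t+r}\big[h(\sigma,x^*,u^*)-h(\sigma,x^u,u)+\varepsilon d(\sigma,u)\big]d\sigma.$$

Divide by $r$ and use the continuity of $\phi_x$. This yields

$$\mathcal H(t,x^*(t),p(t),u)\le\mathcal H(t,x^*(t),p(t),u^*(t))+\varepsilon d(t,u).$$

A countable dense set of values of $u$ and a sequence $\varepsilon\to0$ give (1.4). □

Since Theorem 4 treats the two ends of the time interval alike, it also applies when the endpoint is prescribed. Let $S(a,b)$ be the supremum of $\int_s^Th\,dt$ over trajectories with $x(s)=a$ and $x(T)=b$, with $\sup\emptyset=-\infty$. A *Fréchet supergradient* of $S$ at a point is the slope of an affine function which agrees with $S$ there and majorizes $S$ nearby, up to an error $o(r)$ at distance $r$. It is *proximal* if the error is $O(r^2)$.

COROLLARY 8. *Assume* (A), *and let $S(y,y_1)$ be finite. There is a function $\phi\in C^1(Q)$ with*

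$$\phi_t+H(t,x,\phi_x)\le0,\qquad\phi(s,y)-\phi(T,y_1)=S(y,y_1)$$

*if and only if $S$ has a Fréchet supergradient at $(y,y_1)$. Under* (B), *there is such a function with a Lipschitz gradient if and only if $S$ has a proximal supergradient there. Given such a $\phi$, a trajectory from $y$ to $y_1$ is optimal if and only if $\phi_t+\mathcal H(t,x,\phi_x,u)=0$ along it for a.e. $t$.*

PROOF. Integration along trajectories gives $S(a,b)\le\phi(s,a)-\phi(T,b)$. This proves necessity, and the same integration proves the last assertion.

Conversely, let $(q_0,-q_1)$ be a supergradient. Since $S$ is bounded above, there is an admissible $\omega$, linear in the proximal case, such that $S(a,b)\le F_0(a)-F_1(b)$ for all $a,b$, where

$$F_0(a)=S(y,y_1)+q_0\cdot(a-y)+2\int_0^{|a-y|}\omega\,dr,\qquad F_1(b)=q_1\cdot(b-y_1)-2\int_0^{|b-y_1|}\omega\,dr.$$

The functions $F_0$ and $-F_1$ tend to $+\infty$ at infinity, and their gradients have modulus $6\omega$. For large $M$, the functions $\psi_0=\min\{F_0,M\}$ and $\psi_1=\max\{F_1,-M\}$ are therefore bounded and Lipschitz. They satisfy the hypotheses of §2 with $\kappa=0$ and modulus $6\omega$, and $\psi_0(y)-\psi_1(y_1)=S(y,y_1)$. The function given by Theorem 4 has $\phi(s,\cdot)\le\psi_0$ and $\phi(T,\cdot)\ge\psi_1$, so it has the required properties. □

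#### BIBLIOGRAPHY

1. L. Ambrosio, N. Fusco, and D. Pallara, *Functions of bounded variation and free discontinuity problems*, Oxford Univ. Press, 2000.
2. M. Bardi and I. Capuzzo-Dolcetta, *Optimal control and viscosity solutions of Hamilton-Jacobi-Bellman equations*, Birkhäuser, Boston, 1997.
3. E. N. Barron, P. Cannarsa, R. Jensen, and C. Sinestrari, *Regularity of Hamilton-Jacobi equations when forward is backward*, Indiana Univ. Math. J. **48** (1999), 385-409.
4. E. N. Barron and R. Jensen, *The Pontryagin maximum principle from dynamic programming and viscosity solutions to first-order partial differential equations*, Trans. Amer. Math. Soc. **298** (1986), 635-641.
5. P. Bernard, *Existence of $C^{1,1}$ critical sub-solutions of the Hamilton-Jacobi equation on compact manifolds*, Ann. Sci. École Norm. Sup. (4) **40** (2007), 445-452.
6. P. Bernard and M. Zavidovique, *Regularization of subsolutions in discrete weak KAM theory*, Canad. J. Math. **65** (2013), 740-756.
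7. P. Cannarsa and H. Frankowska, *Some characterizations of optimal trajectories in control theory*, SIAM J. Control Optim. **29** (1991), 1322-1347.
8. P. Cannarsa, H. Frankowska, and T. Scarinci, *Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control*, SIAM J. Control Optim. **53** (2015), 3642-3672.
9. P. Cannarsa and C. Sinestrari, *Semiconcave functions, Hamilton-Jacobi equations, and optimal control*, Birkhäuser, Boston, 2004.
10. F. H. Clarke and R. B. Vinter, *Local optimality conditions and Lipschitzian solutions to the Hamilton-Jacobi equation*, SIAM J. Control Optim. **21** (1983), 856-870.
11. F. H. Clarke and R. B. Vinter, *The relationship between the maximum principle and dynamic programming*, SIAM J. Control Optim. **25** (1987), 1291-1311.
12. A. Fathi and A. Siconolfi, *Existence of $C^1$ critical subsolutions of the Hamilton-Jacobi equation*, Invent. Math. **155** (2004), 363-388.
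13. T. Ilmanen, *The level-set flow on a manifold*, Proc. Sympos. Pure Math., vol. 54, Part 1, Amer. Math. Soc., Providence, 1993, pp. 193-204.
14. V. F. Krotov, *Global methods in optimal control theory*, Marcel Dekker, New York, 1996.
15. L. Rosier and E. D. Sontag, *Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control*, Systems Control Lett. **41** (2000), 237-249.
16. R. B. Vinter, *Convex duality and nonlinear optimal control*, SIAM J. Control Optim. **31** (1993), 518-538.
17. X. Y. Zhou, *Maximum principle, dynamic programming, and their connection in deterministic control*, J. Optim. Theory Appl. **65** (1990), 363-373.
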